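# How Much Test-Time Scaling Can a Draft Model Take Over? Sharp Bounds on Target-Model Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In Guided Speculative Inference, a small draft model writes the candidates, but the large target model still reads all of them. We determine how much target computation is needed when draft and reward queries are not charged. The goal is to sample from the target's hard or soft best-of-$N$ policy, or from its reward-tilted policy when the tilt varies by a factor of at most $N$.

Suppose that a two-sided Rényi discrepancy between the models sums to at most a known $D$ along every response. For $D<\frac14\log N$, exact sampling costs at most $\exp(4\sqrt{D\log N}-4D)$ target responses in expectation. For fixed $D$, this is worst-case optimal up to a factor $1+o(1)$. For $D\ge\frac14\log N$, order $N$ responses are necessary in the worst case, even at constant total variation error. Below this threshold, if the discrepancy is spread evenly over $k$ steps, $k$ scoring passes approximate the tilted policy with an exponent within $1+O(k^{-1/2})$ of optimal.

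We also study calibrated drafts whose errors are bounded and independent across prefixes. There the tilted policy can be approximated at cost $N^{\theta+o(1)}$ for any response length, where $\theta$ bounds the relative log-loss gap per token. This exponent is optimal as well.

## 1 Introduction

Large language models (LLMs) give better answers when they can generate many candidates and let a reward choose among them. Best-of-$N$ sampling (Beirami et al., 2025) and its soft variant (Verdun et al., 2025) are the standard examples. Both are closely tied to the tilted policy $\pi_{\beta,B}\propto\pi_B\,e^{\beta r}$ of the target model $\pi_B$, and both run that model $N$ times.

*Guided Speculative Inference* (GSI; Geuter, Mroueh and Alvarez-Melis, 2026) draws the candidates from a small draft model $\pi_S$ and corrects for the mismatch with target likelihoods. Scoring is parallel across tokens, so this reduces latency. It does not reduce the number of tokens the target processes. For rewards in $[0,R]$ and $N=e^{\beta R}$, the GSI guarantee asks the target to score about $(1+\chi^2(\pi_B\|\pi_S))N^2/\epsilon$ drafts to reach KL error $\epsilon$.

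One would like the small model to carry out the search itself, with the large model consulted only a few times. The difficulty is that the selected response lies in a tail of probability about $1/N$. Two models that agree on typical text can disagree badly there.

**Contributions.** We charge only for target evaluations and measure cost in units of one response. Define

$$
Q(N,D)=\begin{cases}\exp\big(4\sqrt{D\log N}-4D\big), & D<\frac14\log N,\\ N, & D\ge\frac14\log N.\end{cases}
$$

- If the models are $D$-close for a known $D$ (Assumption 1), we sample *exactly* from hard best-of-$N$, soft best-of-$N$, or the tilted policy with $\beta R\le\log N$, at cost at most $Q$ (Theorem 1). For fixed $D$ this is $N^{o(1)}$.
- We prove a matching worst-case lower bound for all adaptive samplers with access to the target's full next-token distributions. It is tight up to $1+o(1)$ for exact sampling at fixed $D$. It also shows that the savings end at $D=\frac14\log N$ (Theorem 2).
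- When the discrepancy is spread evenly over $k$ steps, we approximate the tilted policy with a nearly optimal exponent, using $k$ scoring passes and plain draft rollouts (Theorem 3).
- For calibrated drafts with bounded, independent errors (Assumption 2), the optimal cost of approximating the tilted policy is $N^{\theta+o(1)}$. This holds however large the total divergence is (Theorem 4).

## 2 Related Work

**Reward-Guided Speculation.** Speculative decoding (Leviathan et al., 2023) reduces the number of sequential target passes, and Pankratov and Alistarh (2025) study its limits. RSD (Liao et al., 2025), SPECS (Cemri et al., 2025) and GSI add a reward. Rowan and Khisti (2026) extend GSI to several drafts, and their bound retains the factor $e^{2\beta R}$. Li et al. (2026) estimate guidance terms from importance-weighted rollouts of a small model. To our knowledge, none of this work determines the optimal amount of target computation.

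**Complexity of Test-Time Alignment.** With a single model, the required number of samples is governed by coverage (Block and Polyanskiy, 2023; Huang et al., 2025), which can be of order $N$ here. Rohatgi et al. (2025), Golowich et al. (2026) and Zhu and Lu (2026) do better by assuming an accurate value function for the target. We assume only a draft model, and derive how much it reveals about the target's values.

**Techniques.** Our proofs use several known ideas.

- Assumption 1 and Lemma 1 follow the composition and group-privacy arguments of Bun and Steinke (2016). The Gaussian curve in Theorem 2 is that of Dong et al. (2022).
- Rejection against a recursive upper bound is used by Huber (2006). Best-first refinement of random upper bounds underlies A* sampling (Maddison et al., 2014).
- Screening with a cheap model is the idea of delayed acceptance (Christen and Fox, 2005).
- Theorem 4 uses particle splitting (Kahn and Harris, 1951) and a moment method for branching random walks (Biggins, 1992).

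## 3 Background

We fix a prompt and omit it from the notation. Responses are sequences $y\in\mathcal V^T$ over a finite vocabulary, padded if necessary. A response may be a full answer or a single reasoning step. For a prefix $s$, we write $\pi(s)$ for its probability and call the next-token distribution $\pi(\cdot\mid s)$ its *row*. The notation $s\prec y$ means that $s$ is a proper prefix of $y$.

**Rewards and Values.** Let $r:\mathcal V^T\to[0,R]$ and $w=e^{\beta(r-R)}$. Define

$$
V_S(s)=\mathbb E_{\pi_S}[w\mid s],\qquad V_B(s)=\mathbb E_{\pi_B}[w\mid s],\qquad Z_S=V_S(\emptyset),\qquad Z_B=V_B(\emptyset).
$$

**Alignment Goals.** For an integer $N\ge2$, we consider three *goals at level $N$*.

1. *Hard best-of-$N$* returns the best of $N$ independent target responses, with ties broken uniformly.
2. *Soft best-of-$N$* selects among these responses with probability proportional to $w$, for any $\beta$.
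3. The *tilted policy* is $\pi_{\beta,B}=\pi_Bw/Z_B$, for $\beta R\le\log N$. In this case $w$, $V_S$ and $V_B$ lie in $[1/N,1]$.

**Target Cost.** An *evaluation* of a prefix $s$ with $|s|<T$ reveals the whole row $\pi_B(\cdot\mid s)$. As in a causal transformer, the proper prefixes of $s$ must be evaluated first, and results are cached. The *target cost* of a sampler is its expected number of evaluations divided by $T$. Generating or scoring one response thus costs at most $1$. Queries to $\pi_S$ and $r$ are unrestricted, except in Theorem 3, where we count them too.

**Divergences.** For $\alpha>1$, the Rényi divergence is $\mathrm D_\alpha(P\|P')=\frac1{\alpha-1}\log\mathbb E_{P'}[(P/P')^\alpha]$. The *discrepancy* at a prefix is

$$
d(s)=\sup_{\alpha>1}\frac1\alpha\max\Big\{\mathrm D_\alpha\big(\pi_B(\cdot\mid s)\,\|\,\pi_S(\cdot\mid s)\big),\ \mathrm D_\alpha\big(\pi_S(\cdot\mid s)\,\|\,\pi_B(\cdot\mid s)\big)\Big\}.
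$$

If the two logit vectors at $s$ differ by at most $\delta$ in every coordinate, then $d(s)\le\delta^2/2$ (Cesar and Rogers, 2021). Indeed, $\alpha\mapsto\log\mathbb E_{P'}[(P/P')^\alpha]$ vanishes at $0$ and $1$, and its second derivative is at most $\delta^2$.

## 4 Offloading Alignment to the Draft Model

**Assumption 1 (Closeness).** The models are *$D$-close* for a known $D>0$: every response $y$ satisfies $\sum_{s\prec y}d(s)\le D$.

This implies $\mathrm{KL}(\pi_B\|\pi_S)\le D$. When $D<\frac14\log N$, we set

$$
\alpha=\sqrt{(\log N)/D}-1>1,\qquad \gamma=1-1/\alpha .
$$

Let $\Delta(s)=D-\sum_{u\prec s}d(u)$ be the unspent discrepancy. For $f:\mathcal V^T\to[0,1]$, define the *tempered draft value*

$$
U^f(s)=e^{(\alpha-1)\Delta(s)}\big(\mathbb E_{\pi_S}[f\mid s]\big)^\gamma .
$$

It can be computed without evaluating the target at $s$ or beyond. Lemma 1 in the appendix shows that it is a supermartingale under the target. This lets us draw an upper bound on the score of a target sample *before generating that sample*.

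**Optimistic Best-of-$N$.** Both forms of best-of-$N$ return the candidate with the highest random score. For soft selection, the score is $\beta r(y)$ plus Gumbel noise. For hard selection, it is $r(y)$ plus uniform noise smaller than every nonzero reward gap. Define

$$
f_u(y)=\Pr(\text{score}>u\mid y),\qquad H_s(u)=\min\{1,U^{f_u}(s)\}.
$$

Each $H_s$ is a continuous tail function. Suppose that $\xi$ has a continuous tail $H$ and that $H'\le H$ is another tail. *Lowering $\xi$ from $H$ to $H'$* means replacing it by $\inf\{u:H'(u)\le H(\xi)\}$. The result has tail $H'$ and is at most $\xi$.

> **Algorithm 1: Optimistic best-of-$N$**
>
> 1. Draw $N$ independent bounds with tail $H_\emptyset$.
> 2. Process the bounds in decreasing order. Stop when the next bound is below the best score found. To process a bound $\xi$, set $s=\emptyset$ and do the following.
>    - While $|s|<T$, evaluate $s$ and lower $\xi$ from $H_s$ to the mixture $\sum_a\pi_B(a\mid s)H_{sa}$. Draw the mixture component $a$ from its conditional law given the new $\xi$, and append it to $s$.
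>    - At the complete response $y$, lower $\xi$ from $H_y$ to $u\mapsto f_u(y)$. The result is the score of $y$.
> 3. Return the response with the best score.

**Theorem 1.** *Under Assumption 1, each of the three goals at level $N$ can be sampled exactly at target cost at most $Q(N,D)$.*

For example, take $\beta R=20$, as in the GSI experiments, and suppose that $D=1/2$. Then $N\approx4.9\cdot10^8$, while $Q\approx4.2\cdot10^4$. In general, a target budget $Q>e^{4D}$ buys $\log N=(\log Q+4D)^2/(16D)$. Ordinary best-of-$N$ obtains only $\log N=\log Q$.

For the converse, fix one of the goals. Call a sampler *$\epsilon$-accurate* if its output is within total variation $\epsilon$ of the goal for every $D$-close target. Consider the smallest worst-case cost of such a sampler. Let $\mathsf C_\epsilon(N,D)$ be the supremum of this cost over vocabularies, lengths, drafts, rewards and admissible $\beta$. Write $\Phi$ for the standard normal distribution function.

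**Theorem 2.** *For each of the three goals, all $N\ge2$, $D>0$ and $\epsilon\in[0,1)$,*

$$
\mathsf C_\epsilon(N,D)\ge(1-\sqrt\epsilon)^2\,\Gamma-1,\qquad \Gamma=\sup_{0<z<1}\frac{\Phi\big(\Phi^{-1}(z)+\sqrt{8D}\big)}{z+2/N}.
$$

*Moreover:*

1. *In all cases, $\Gamma\ge Q(N,D)/(8+8\sqrt{2\log N})$.*
2. *If $D\ge\frac14\log N$, then $\Gamma\ge N/6$.*
3. *For fixed $D$ and $N\to\infty$,*
$$
\mathsf C_0(N,D)=(1+o(1))\exp\big(4\sqrt{D\log N}-4D\big).
$$

The hard instances use two tokens and arbitrarily small logit errors. The formula for $Q$ is equivalent to

$$
\sqrt{\log(N/Q)}=\big(\sqrt{\log N}-2\sqrt D\big)_+ .
$$

One $\sqrt D$ is lost because the target may avoid the rewarded responses on most branches. The other is lost because it may favor them on a few hidden branches.

**Remark.** One-sided coverage, as assumed by GSI, does not suffice. If we know only that $\pi_B\le2\pi_S$, the worst-case cost is at least $(1-\sqrt\epsilon)^2N/6-1$ (Appendix A.2).

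### 4.1 A Few Scoring Passes Suffice

Algorithm 1 uses exact draft values and runs the target token by token. For the tilted policy, both features can be removed at the price of a small error.

Split the positions into $k$ consecutive *steps*. To *label* a prefix $s$, complete it repeatedly with the draft, and declare each completion $y$ a success with probability $w(y)$. The label $J$ is the number of completions up to and including the first success. It is geometric with parameter $V_S(s)$.

> **Algorithm 2: Filter, then score**
>
> Parameters: $c=e^{-(\alpha-1)D/k}$, $\ h=\sqrt{2k/\epsilon}\;Q^{1/\sqrt k+1/(4k)}$, $\ n=24kQ/\epsilon$.
>
> 1. Create $\mathrm{Poisson}(n)$ particles $(\emptyset,J)$ with independent labels.
> 2. Repeat $k$ times:
>    - Each particle $(s,J)$ draws $\mathrm{Poisson}(hJ^\gamma)$ draft steps $b\sim\pi_S(\cdot\mid s)$.
>    - Each candidate $sb$ gets a fresh label $J'$ and passes the filter with probability $(J')^{-\gamma}$.
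>    - Score all survivors in one target pass, obtaining $\rho=\pi_B(b\mid s)/\pi_S(b\mid s)$.
>    - Keep each survivor with probability $\min\{1,c\rho/h\}$. The kept pairs $(sb,J')$ are the new particles.
> 3. Return a final particle $(y,J)$ with probability proportional to $w(y)J^\gamma$. If none remains, return any response.

**Theorem 3.** *Let $0<D<\frac14\log N$, $\beta R\le\log N$ and $\epsilon\in(0,1)$. Assume that the discrepancies sum to at most $D/k$ within each step of every response. Then Algorithm 2 makes $k$ target passes, and its output is within total variation $\epsilon$ of $\pi_{\beta,B}$. The expected number of candidates scored in each pass, and hence the target cost, is at most*

$$
W=34\,\alpha\,(k/\epsilon)^{3/2}\;Q^{\left(1+\frac1{2\sqrt k}\right)^2}.
$$

*It can be run with at most $(k+1)NW$ draft completions and reward calls in expectation. The lower bounds of Theorem 2 remain valid under this stepwise assumption.*

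For fixed $D$, $k$ and $\epsilon$, the target therefore scores $N^{o(1)}$ candidates and generates none. The draft and the reward handle $N^{1+o(1)}$ responses.

## 5 Calibrated Drafts and Long Responses

The total discrepancy usually grows with the response length, so long responses will cross the threshold of Theorem 2. However, the hard instances coordinate the draft's errors across many prefixes. We now study errors that are not coordinated.

**Assumption 2 (Calibrated, independent errors).** The draft and reward are fixed, and the target's rows are independent random vectors. There are known constants $C\ge1$ and $\theta\in(0,1)$ such that, for every $s$ and $a$, the probabilities $p=\pi_B(a\mid s)$ and $q=\pi_S(a\mid s)$ satisfy

$$
\mathbb E\,p=q,\qquad p\le Cq,\qquad \mathbb E\Big[p\log\frac1p\Big]\ge(1-\theta)\,q\log\frac1q .
$$

The last condition says that, token by token, the target removes at most a fraction $\theta$ of the draft's expected log-loss on target text. The expected KL divergence between the models may grow linearly in $T$.

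**Theorem 4.** *Fix $C$, $\theta$ and $\epsilon\in(0,1)$, and let $N\to\infty$. Cost and total variation error are averaged over the random target.*

1. *Under Assumption 2 and $\beta R\le\log N$, the tilted policy of the realized target can be sampled with error at most $\epsilon$ at target cost*
$$
N^\theta\exp\Big(O\big(\sqrt{\log N\,\log\log N}\big)\Big).
$$
*The implied constant depends only on $C$, $\theta$ and $\epsilon$. The sampler need not know the law of the target.*
2. *There are instances satisfying these assumptions with $C=2$ on which every sampler with error at most $\epsilon$ has target cost at least $N^{\theta-o(1)}$.*

The reason is that the draft's errors average out wherever the rewarded responses branch. Errors accumulate only along stretches that the reward forces. Such a stretch can have draft log-loss at most about $\log N$, and the target accounts for at most a fraction $\theta$ of it.

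## 6 Discussion

A draft model can reduce the target computation of test-time alignment, in addition to its latency. Under uniform two-sided closeness, the worst-case cost is $\exp(4\sqrt{D\log N}-4D)$, up to a factor $O(\sqrt{\log N})$, until it reaches $N$. Under calibrated, bounded and independent errors, the cost of approximating the tilted policy is $N^{\theta+o(1)}$.

These are query bounds, and we report no experiments. They are most relevant when the reward is much cheaper than the target, as with a rule-based verifier. Theorems 1 and 4 use exact draft values, which may take exponentially many draft queries to compute. Only Theorem 3 bounds the draft's work. Both assumptions are idealizations that we have not tested on real model pairs. The optimal exponent for a fixed number of passes remains open.

## A Proofs

Throughout, $p=\pi_B$, $q=\pi_S$, $V=V_S$, $Z=Z_B$, $L=\log N$ and $Q=Q(N,D)$.

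### A.1 Proof of Theorem 1

If $D\ge L/4$, generate $N$ responses for best-of-$N$. For the tilted policy, use rejection sampling with acceptance probability $w\ge1/N$. From now on, assume $D<L/4$ and put $\kappa=\frac{\alpha-1}{\alpha+1}\in(0,1)$.

**Lemma 1.** *For every $f:\mathcal V^T\to[0,1]$,*

$$
\sum_ap(a\mid s)U^f(sa)\le U^f(s),\qquad U^f(y)\ge f(y),\qquad U^f(\emptyset)\le\frac QN\,\big(N\,\mathbb E_pf\big)^\kappa .
$$

*Proof.* Let $g(s)=\mathbb E_q[f\mid s]$ and $\rho_a=p(a\mid s)/q(a\mid s)$. Since $1/\alpha+\gamma=1$, Hölder's inequality gives

$$
\sum_aq(a\mid s)\rho_a\,g(sa)^\gamma\le\Big(\sum_aq(a\mid s)\rho_a^\alpha\Big)^{1/\alpha}g(s)^\gamma\le e^{(\alpha-1)d(s)}g(s)^\gamma .
$$

This is the first claim. The second follows from $\Delta(y)\ge0$ and $f^\gamma\ge f$.

Together they give $\mathbb E_pf\le e^{(\alpha-1)D}(\mathbb E_qf)^\gamma$. The argument works at every order and is symmetric in $p$ and $q$. Exchanging the models and using order $\alpha+1$ yields $\mathbb E_qf\le e^{\alpha D}(\mathbb E_pf)^{\alpha/(\alpha+1)}$. Therefore

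$$
U^f(\emptyset)\le e^{2(\alpha-1)D}(\mathbb E_pf)^\kappa .
$$

Finally, $2(\alpha-1)D+(1-\kappa)L=4\sqrt{DL}-4D=\log Q$. ∎

**Step 1: The tilted policy.** Let $U=U^w$. A trial starts at $\emptyset$. At a prefix $s$, it moves to $sa$ with probability $p(a\mid s)U(sa)/U(s)$, and it aborts with the remaining probability. At a complete response $y$, it accepts with probability $w(y)/U(y)$. These are valid probabilities by Lemma 1.

The product telescopes, so a trial outputs $y$ with probability $p(y)w(y)/U(\emptyset)$. Repeating until acceptance samples $\pi_{\beta,B}$ exactly. Each trial has target cost at most $1$. Since $NZ\ge1$, the expected number of trials is

$$
U^w(\emptyset)/Z\le Q\,(NZ)^{\kappa-1}\le Q. \tag{1}
$$

**Step 2: Algorithm 1 is exact.** Lemma 1 gives $\sum_ap(a\mid s)H_{sa}\le H_s$ and $f_u(y)\le H_y(u)$. Every lowering is therefore valid.

Imagine processing all $N$ bounds with independent randomness, indexed in their original order. By induction on length, the current prefix $s$ of a run has law $p$, and its bound has conditional tail $H_s$ given $s$. The runs thus produce $N$ independent target responses with correctly distributed scores $\sigma_i$. Each score is at most its initial bound $\xi_i$. A skipped run cannot have the best score, so Algorithm 1 returns the winner among all $N$ runs.

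**Step 3: Its cost.** Let $M_i=\max_{j\ne i}\sigma_j$. Suppose that $\xi_i<\sigma_j$ for some $j$. Then $\xi_j>\xi_i$, so run $j$ comes earlier in the processing order, and the algorithm stops before processing run $i$. Hence run $i$ is processed only if $\xi_i\ge M_i$.

Let $F(u)=\mathbb E_pf_u$ be the tail of a score. It is continuous, so $F(M_i)$ is the minimum of $N-1$ independent uniform variables and has mean $1/N$. Also, $\xi_i$ is independent of $M_i$. Lemma 1 and Jensen's inequality give

$$
\Pr(\xi_i\ge M_i)=\mathbb E\,H_\emptyset(M_i)\le\frac QN\,\mathbb E\big[(NF(M_i))^\kappa\big]\le\frac QN .
$$

Summing over $i$ completes the proof. ∎

### A.2 Proof of Theorem 2

**Step 1: The instances.** Let $\mathcal V=\{\pm1\}$ and $T=T_0+m$, and let $q$ be uniform. Set

$$
\delta=\sqrt{2D/m},\qquad p^\pm(a)=\frac{e^{\pm\delta a}}{2\cosh\delta}.
$$

The *null target* is uniform on the first $T_0$ tokens and uses $p^-$ afterwards. Let $E$ be a set of prefixes of a common length $t\le T_0$. The target $p_E$ agrees with the null target, except that it uses $p^+$ in place of $p^-$ on responses extending $E$. Each nonuniform row has discrepancy at most $\delta^2/2$, so all these targets are $D$-close to $q$.

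Take $r=R\,\mathbf 1_A$ and $\beta R=L$, where

$$
A=\Big\{y:\ m^{-1/2}\sum_{i>T_0}y_i\ge x_0\Big\}.
$$

Let $z_\pm$ be the probability of $A$ when the last $m$ tokens follow $p^\pm$. By the central limit theorem, $z_\pm\to\Phi(-x_0\pm\sqrt{2D})$ as $m\to\infty$. Choosing $x_0$ and then $m$, we can therefore make

$$
\Gamma'=\frac{z_+}{z_-+2/N}
$$

arbitrarily close to $\Gamma$.

**Step 2: The goal favors $E$.** Let $\phi=|E|/2^t$. Consider soft best-of-$n$ under $p_E$, with $n\ge N$ and $e^{\beta R}\ge N$. Here $\mathbb E_{p_E}w\le\phi z_++z_-+1/N$. By Jensen's inequality, the output lies in $A$ and extends $E$ with probability at least

$$
\frac{n\phi z_+}{1+(n-1)\,\mathbb E_{p_E}w}\ \ge\ \frac{\phi z_+}{\phi z_++z_-+2/N}\ =\ \frac{\phi\Gamma'}{1+\phi\Gamma'}. \tag{2}
$$

Letting $\beta\to\infty$ with $n=N$ gives (2) for hard best-of-$N$. Letting $n\to\infty$ gives it for the tilted policy.

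**Step 3: The sampler must look for $E$.** Say that a sampler *touches* a prefix if it evaluates that prefix or outputs an extension of it. With the same randomness, the executions under $p_E$ and under the null target agree until a member of $E$ is touched. The probability of touching $E$ is therefore the same under both. For an $\epsilon$-accurate sampler, it is at least the right side of (2) minus $\epsilon$.

Let $n_t$ be the expected number of evaluations at length $t$ under the null target. The touching probabilities at that length sum to at most $n_t+1$. Take $E$ to consist of the $\phi2^t$ prefixes least likely to be touched. A union bound gives

$$
n_t+1\ \ge\ \frac{\Gamma'}{1+\phi\Gamma'}-\frac\epsilon\phi .
$$

For a fixed dyadic rational $\phi\in(0,1]$, this holds at all but a bounded number of lengths. Average over $t$ and let $T_0\to\infty$. The right side is then a lower bound on $\mathsf C_\epsilon+1$, and by continuity this is true for every $\phi\in(0,1]$.

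Choose $\phi$ with $\phi\Gamma'=\sqrt\epsilon/(1-\sqrt\epsilon)$, or let $\phi\to0$ if $\epsilon=0$. The right side becomes $(1-\sqrt\epsilon)^2\Gamma'$. If this choice has $\phi>1$, then $(1-\sqrt\epsilon)^2\Gamma'<1$ and the bound is trivial. Letting $\Gamma'\to\Gamma$ proves the main inequality.

**Step 4: Estimating $\Gamma$.** Take $z=1/N$. Since $\Phi^{-1}(1/N)\ge-\sqrt{2L}$,

$$
\Gamma\ge\frac N3\,\Phi(-x),\qquad x=\big(\sqrt{2L}-\sqrt{8D}\big)_+ .
$$

If $D\ge L/4$, then $x=0$, which proves item 2. In general, $e^{-x^2/2}=Q/N$, and the Mills ratio bound gives $\Phi(-x)\ge e^{-x^2/2}/(\sqrt{2\pi}(1+x))$. This proves item 1.

For item 3, take $z=L/N$ and $x=-\Phi^{-1}(z)$. Then $x^2=2L-O(\log L)$, so $x=\sqrt{2L}-o(1)$. By the Gaussian tail asymptotics,

$$
\frac{\Phi(-x+\sqrt{8D})}{z+2/N}\sim\frac{\Phi(-x+\sqrt{8D})}{\Phi(-x)}\sim e^{\sqrt{8D}\,x-4D}\sim Q .
$$

Theorem 1 gives the matching upper bound. ∎

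For the Remark, take $m=1$, $A=\{y_T=1\}$, $p^-(1)=1/N$ and $p^+(1)=1/2$. All the resulting targets satisfy $p\le2q$, and Steps 2 and 3 apply with $\Gamma'=N/6$.

### A.3 Proof of Theorem 3

The following lemma adapts the Jensen argument of Verdun et al. (2025). We write $|\zeta|$ for the total mass of a measure $\zeta$.

**Lemma 2.** *Let $\zeta$ be the sum of $\mathrm{Poisson}(n)$ independent copies of a random measure $\zeta_0$ on responses. Put $\mu=\mathbb E\zeta_0$, $\bar\mu=\mu/|\mu|$ and $S(y)=\mathbb E[\zeta_0(y)|\zeta_0|]/\mu(y)$. Let $\hat\pi$ be the law of a draw from $\zeta/|\zeta|$, with an arbitrary output if $\zeta=0$. Then*

$$
\mathrm{TV}(\hat\pi,\bar\mu)\le\sum_y\bar\mu(y)\min\Big\{1,\frac{S(y)}{n|\mu|}\Big\}\le\frac{\mathbb E|\zeta_0|^2}{n|\mu|^2}.
$$

*Proof.* Take $\zeta_0$ independent of $\zeta$. Apply the size-bias identity for the Poisson distribution, and then Jensen's inequality under the law reweighted by $\zeta_0(y)/\mu(y)$:

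$$
\hat\pi(y)\ge n\,\mathbb E\frac{\zeta_0(y)}{|\zeta_0|+|\zeta|}\ge\frac{n\mu(y)}{S(y)+n|\mu|}.
$$

Now sum $(\bar\mu(y)-\hat\pi(y))_+$ over $y$. ∎

**Step 1: Two preliminary bounds.** Let $J$ be geometric with parameter $v$. Since $\Pr(J\le x)\le vx$, the variable $vJ$ stochastically dominates a uniform variable on $[0,1]$. Together with Jensen's inequality and $\mathbb EJ^2\le2/v^2$, this gives

$$
\mathbb EJ^{-\gamma}\le\alpha v^\gamma,\qquad \tfrac12v^{-\gamma}\le\mathbb EJ^\gamma\le v^{-\gamma},\qquad \mathbb EJ^{2\gamma}\le2v^{-2\gamma}. \tag{3}
$$

Conditioning token by token shows that the likelihood ratio of a step satisfies $\mathbb E_q\rho^x\le e^{x(x-1)D/k}$ for all $x\ge1$. Hölder's inequality with $x=(1+\lambda)\alpha$ then gives, for every $\lambda\ge0$,

$$
\sum_bq(b\mid s)(c\rho)^{1+\lambda}V(sb)^\gamma\le e^{\lambda(1+\lambda)\alpha D/k}\,V(s)^\gamma . \tag{4}
$$

Say that a prefix has *level $j$* if it consists of $j$ steps. Iterating (4) with $\lambda=0$ gives, at level $j$,

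$$
V_B(s)\le c^{\,j-k}V(s)^\gamma,\qquad c^{\,j}\sum_sp(s)V(s)^\gamma\le Z_S^\gamma . \tag{5}
$$

By (1), we also have $c^{-k}Z_S^\gamma\le QZ$.

**Step 2: Truncation.** Let $\tilde p(b\mid s)=\min\{p(b\mid s),(h/c)\,q(b\mid s)\}$. Define $\tilde p(s)$, $\tilde V(s)$ and $\tilde Z$ from this kernel in the same way that $p(s)$, $V_B(s)$ and $Z$ are defined from $p$. Telescoping over the steps gives

$$
Z-\tilde Z=\sum_{j<k}\ \sum_{s\text{ of level }j}\tilde p(s)\sum_b(p-\tilde p)(b\mid s)\,V_B(sb).
$$

Use $p-\tilde p\le p\,(c\rho/h)^\lambda$ together with (4) and (5). This yields

$$
Z-\tilde Z\le k\,h^{-\lambda}e^{\lambda(1+\lambda)\alpha D/k}\,QZ .
$$

Take $\lambda=2\sqrt k$. Since $\alpha D=\frac14\log Q$, the exponential factor equals $Q^{1+1/(2\sqrt k)}$. Also $h^\lambda\ge(2k/\epsilon)\,Q^{2+1/(2\sqrt k)}$. Hence $Z-\tilde Z\le\epsilon Z/2$, and $\tilde pw/\tilde Z$ is within total variation $\epsilon/2$ of $\pi_{\beta,B}$.

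**Step 3: Selection error.** Consider the descendants of one initial particle, and let $\mu_0=\mathbb EJ^\gamma$ for its label. Write $P_s$ for the law of a label at $s$. By induction on $j\ge1$, the expected number of level-$j$ particles equal to $(s,J)$ is

$$
\mu_0\,c^{\,j}\,\tilde p(s)\,P_s(J)\,J^{-\gamma}. \tag{6}
$$

Give each level-$j$ particle the weight $\omega=c^{-j}J^\gamma$. Let $\zeta_0$ place mass $\omega\,w(y)$ at each final particle. Then $\mu=\mu_0\tilde pw$, and the descendants of a particle at $s$ have expected final mass $\omega\tilde V(s)$.

Offspring form a Poisson process. The second moment of a particle's final mass is therefore its squared mean plus the expected sum of its children's second moments. Thus

$$
\mathbb E|\zeta_0|^2=\sum_{j=0}^k\mathbb E\sum_{\text{particles of level }j}\omega^2\,\tilde V(s)^2 .
$$

By (3), the term $j=0$ is at most $8\mu_0^2\tilde Z^2$. By (3), (5) and (6), each other term is at most

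$$
\mu_0c^{-j}\sum_s\tilde p(s)V(s)^{-\gamma}\tilde V(s)^2\le\mu_0c^{-k}\tilde Z .
$$

Using $\mu_0\ge Z_S^{-\gamma}/2$ and $\tilde Z\ge Z/2$, we obtain

$$
\mathbb E|\zeta_0|^2/|\mu|^2\le8+4kQ\le12kQ .
$$

By Lemma 2, the output is within total variation $\epsilon/2$ of $\tilde pw/\tilde Z$. With Step 2, this proves the accuracy claim.

**Step 4: Costs.** By (3), (5), (6) and concavity of $v\mapsto v^\gamma$, the expected number of candidates scored in pass $j+1$ is at most

$$
nh\,\mu_0c^{\,j}\sum_s\tilde p(s)\,\alpha V(s)^\gamma\le\alpha nh\,\mu_0Z_S^\gamma\le\alpha nh\le W .
$$

To implement the filter, first draw a uniform variable $u$. Stop completing the candidate at the first success or after $\lfloor u^{-1/\gamma}\rfloor$ attempts, and pass it only if a success occurred. For a candidate of value $v\ge1/N$, the expected number of completions is

$$
\sum_{i\ge1}(1-v)^{i-1}i^{-\gamma}=\frac{\Pr(\text{pass})}{v}\le N\Pr(\text{pass}).
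$$

Each pass therefore uses at most $NW$ completions in expectation. The initial labels use at most $nN\le NW$.

Finally, take $m$ divisible by $k$ in Appendix A.2. Put $m/k$ nonuniform positions in each step, and add the first $T_0$ positions to the first step. The hard instances then satisfy the stepwise assumption. ∎

### A.4 Proof of Theorem 4

We use the inequality of von Bahr and Esseen (1965): martingale differences $Y_i$ satisfy $\mathbb E|\sum_iY_i|^x\le2\sum_i\mathbb E|Y_i|^x$ for $1\le x\le2$.

Tokens with zero draft probability also have zero target probability, and we ignore them. Set

$$
\lambda=\sqrt{(\log L)/L},\qquad \theta'=(1+\lambda)C^\lambda\theta,\qquad \tau=\lambda(1-\theta').
$$

Take $N$ large enough that $\theta'\le(1+\theta)/2$, and define

$$
K=10C^2(L+1/\tau)N^{\lambda\theta'},\qquad n=(128\,CLK/\epsilon)^{1/\lambda}=N^\theta e^{O(\sqrt{L\log L})}.
$$

We also write

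$$
m(s)=p(s)V(s),\quad X(s)=\frac{V_B(s)}{V(s)},\quad G(s)=\sum_ap(a\mid s)\frac{V(sa)}{V(s)},\quad \nu(s)=\frac{q(s)V(s)}{Z_S}.
$$

Here $\nu$ is the tilted policy of the draft. Assumption 2 gives $\mathbb EX(s)=\mathbb EG(s)=1$ and $0<G(s)\le C$.

**Step 1: Draft values predict target values.** We claim that, for every $s$,

$$
\mathbb E|X(s)-1|^{1+\lambda}\le K,\qquad \mathbb EX(s)^{1+\lambda}\le K. \tag{7}
$$

Each subtree satisfies Assumption 2, so it suffices to treat $s=\emptyset$.

For $x\in[0,C]$,

$$
x^{1+\lambda}-1-(1+\lambda)(x-1)\le\lambda(1+\lambda)C^\lambda\,(x\log x-x+1).
$$

Both sides and their first derivatives vanish at $1$, and the second derivatives are ordered in the same way. Apply this inequality to $\rho_a=p(a\mid s)/q(a\mid s)$, which has mean $1$ and satisfies $\mathbb E[\rho_a\log\rho_a]\le\theta\log(1/q(a\mid s))$. We get

$$
\mathbb E\rho_a^{1+\lambda}\le1+\lambda\theta'\log\frac1{q(a\mid s)}\le q(a\mid s)^{-\lambda\theta'}.
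$$

By independence, $\mathbb E\,p(s)^{1+\lambda}\le q(s)^{1+\tau}$. Since $V(s)/Z_S\le N$, it follows that

$$
\mathbb E\big(m(s)/Z_S\big)^{1+\lambda}\le N^{\lambda\theta'}\nu(s)^{1+\tau}.
$$

Next, $G(s)-1=\sum_a(\nu(a\mid s)-q(a\mid s))\rho_a$. So $|G(s)-1|$ is at most $C$ times the total variation distance between these two rows. For every token $a$, this gives

$$
|G(s)-1|^{1+\lambda}\le C^2\big[(1-\nu(a\mid s))+(1-q(a\mid s))\big].
$$

Reveal the target's rows one at a time, in order of length. The Doob martingale of $X(\emptyset)$ has increments $m(s)(G(s)-1)/Z_S$. Apply the von Bahr–Esseen inequality, and average the last display over $a\sim\nu(\cdot\mid s)$:

$$
\mathbb E|X(\emptyset)-1|^{1+\lambda}\le2C^2N^{\lambda\theta'}\,\mathbb E_{y\sim\nu}\sum_{t=1}^T\nu(y_{<t})^\tau\big[(1-\nu(y_t\mid y_{<t}))+(1-q(y_t\mid y_{<t}))\big].
$$

The function $x\mapsto\min\{1,x\}^\tau/x$ is decreasing. Hence every sequence $N\ge x_0\ge x_1\ge\dots>0$ satisfies

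$$
\sum_t\min\{1,x_{t-1}\}^\tau\Big(1-\frac{x_t}{x_{t-1}}\Big)\le\int_0^N\frac{\min\{1,x\}^\tau}{x}\,dx=L+\frac1\tau .
$$

Apply this with $x_t=\nu(y_{\le t})$ and with $x_t=Nq(y_{\le t})\ge\nu(y_{\le t})$. We obtain

$$
\mathbb E|X(\emptyset)-1|^{1+\lambda}\le4C^2(L+1/\tau)N^{\lambda\theta'}.
$$

Both claims in (7) follow, because $x^{1+\lambda}\le2+2|x-1|^{1+\lambda}$.

**Step 2: Exploring heavy prefixes.** The sampler has two phases. In the first, it maintains the *frontier*: the unevaluated prefixes, including complete responses, whose proper prefixes have all been evaluated. Let $\hat Z$ be the sum of $m(s)$ over the frontier. This is the conditional expectation of $Z$ given the revealed rows, and it lies in $[1/N,1]$. While some incomplete frontier prefix has $m(s)>\hat Z/n$, the sampler evaluates the first such prefix in a fixed order.

To bound the length of this phase, put

$$
\eta=\epsilon/4,\qquad x=2(1+\log_2N)/\eta,\qquad n'=xn.
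$$

Fix an integer $0\le j\le\log_2N$. If $\hat Z$ ever reaches $2^{-j}$ or below, apply Markov's inequality at the first such time. The conditional probability that $Z>x2^{-j-1}$ is at most $2/x$. By a union bound over $j$, with probability at least $1-\eta$ we have $\hat Z\ge Z/x$ throughout the phase. On this event, every evaluated prefix satisfies $m(s)>Z/n'$.

Fix a length $t$ and condition on all rows at shorter lengths. List the prefixes of length $t$ as $s_1,s_2,\dots$ in decreasing order of $m$, and put $X_i=X(s_i)$. The $X_i$ are independent, and (7) gives

$$
\mathbb E\min\{X_i,n'\}\ge1-K(n')^{-\lambda}\ge\tfrac12 .
$$

Since $Z=\sum_jm(s_j)X_j$, the inequality $m(s_i)>Z/n'$ implies $\sum_{j<i}X_j<n'$. Moreover,

$$
\frac12\sum_i\Pr\Big(\sum_{j<i}X_j<n'\Big)\le\mathbb E\sum_i\mathbf 1\Big\{\sum_{j<i}X_j<n'\Big\}\min\{X_i,n'\}\le2n' .
$$

So in expectation at most $4n'$ prefixes of each length satisfy $m(s)>Z/n'$. The phase therefore ends within $4n'T/\eta$ evaluations with probability at least $1-2\eta$. If it does not, the sampler stops and returns any response. This adds at most $\epsilon/2$ to the error of the uncapped sampler, which we analyze from here on.

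At the end of the phase, $Z-\hat Z=\sum m(s)(X(s)-1)$, where the sum runs over incomplete frontier prefixes. Given the revealed rows, its terms are independent and centered, and each has $m(s)\le\hat Z/n$. By (7) and the von Bahr–Esseen and Markov inequalities,

$$
\Pr(Z<\hat Z/2)\le8Kn^{-\lambda}. \tag{8}
$$

Now condition on the revealed rows and substitute them into the draft. The unrevealed rows keep their independent laws. Assumption 2 and (7) therefore hold for the new draft, which has $Z_S=\hat Z$. All notation in Steps 3 and 4 refers to this new draft.

**Step 3: Guided particles.** The second phase starts $\mathrm{Poisson}(n)$ particles of weight $1$ at $\emptyset$. A particle arriving at an incomplete prefix $s$ is treated as follows.

- If its weight $\omega$ lies outside $[\frac12,2]$, it is replaced by $\mathrm{Poisson}(\omega)$ particles of weight $1$ at $s$.
- Each resulting particle evaluates $s$ and multiplies its weight by $G(s)$. It then appends $a$ with probability $p(a\mid s)V(sa)/(G(s)V(s))$.

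The output is a complete particle chosen in proportion to its weight.

Given the target, every particle arriving at $s$ has the same weight $\omega(s)\le2C$. This weight depends only on rows at proper prefixes of $s$. Let $\mathcal R$ be the set of incomplete prefixes with $\omega(s)\notin[\frac12,2]$.

Per initial particle, the expected total weight at $s$ is $m(s)/Z_S$, both before and after replacement. Evaluating particles have weight at least $\frac12$, and $\mathbb E\sum_{|s|=t}m(s)=Z_S$. This phase thus has target cost at most $2n$. The total cost is at most $4n'/\eta+2n=O(Ln/\epsilon^2)$, as claimed.

We next show that replacements are rare:

$$
\mathbb E\sum_{s\in\mathcal R}\frac{m(s)}{Z_S}\le6L. \tag{9}
$$

Let $\psi(x)=\log x+1/x-1$. It is nonnegative, vanishes at $1$, and exceeds $1/6$ outside $[\frac12,2]$. For fixed $\omega$, the identity $\mathbb EG=1$ gives

$$
\mathbb E[G\,\psi(\omega G)]=\psi(\omega)+\mathbb E[G\log G].
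$$

Consider the potential $\mathbb E\sum_{|s|=t}m(s)\psi(\omega(s))/Z_S$, which starts at $0$ and stays nonnegative. Replacement at $s$ removes at least $m(s)/(6Z_S)$ from the sum. Since $\sum_am(sa)=m(s)G(s)$, extension at $s$ adds $\nu(s)\,\mathbb E[G(s)\log G(s)]$ in expectation. By convexity of $x\log x$ and calibration,

$$
\mathbb E[G(s)\log G(s)]\le\sum_a\nu(a\mid s)\log\frac{V(sa)}{V(s)} .
$$

The additions therefore total at most $\mathbb E_\nu\log(w/Z_S)\le L$. This proves (9).

**Step 4: Accuracy.** Fix the target and apply Lemma 2, with $\zeta_0$ the final weights descending from one initial particle. Then $\mu=pw/Z_S$ and $\bar\mu=\pi_{\beta,B}$.

Two distinct final particles from the same initial particle separate at a replacement. A weight-$1$ particle at $s$ has expected final mass $X(s)$, and $\mathrm{Poisson}(\omega)$ has second factorial moment $\omega^2$. Counting ordered pairs of final particles gives

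$$
S(y)=\omega(y)+\sum_{s\in\mathcal R,\ s\prec y}\omega(s)X(s)\le2C\Big(1+\sum_{s\in\mathcal R,\ s\prec y}X(s)\Big).
$$

Suppose that $Z\ge Z_S/2$, so that $|\mu|\ge\frac12$. Use $\min\{1,x\}\le x^\lambda$, subadditivity of $x^\lambda$, and $\sum_{y\succ s}\mu(y)=m(s)X(s)/Z_S$. The error is then at most

$$
2\sum_y\mu(y)\Big(\frac{2S(y)}n\Big)^\lambda\le8Cn^{-\lambda}\Big(X(\emptyset)+\sum_{s\in\mathcal R}\frac{m(s)}{Z_S}X(s)^{1+\lambda}\Big).
$$

The variable $X(s)$ is independent of the pair $(m(s),\mathbf 1\{s\in\mathcal R\})$. By (7) and (9), the right side has expectation at most $8Cn^{-\lambda}(1+6LK)$. Adding (8) and the error from the cap, the total expected error is at most

$$
\epsilon/2+64\,CLK\,n^{-\lambda}=\epsilon .
$$

This proves item 1.

**Step 5: The lower bound.** Choose $\delta\in(0,1)$ so that a coin with heads probability $(1+\delta)/2$ has entropy $1-\theta$ bits. Let $\ell=\lfloor\log_2(N/L)\rfloor$ and $T=3\ell$, and let $q$ be uniform on $\{\pm1\}^T$.

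The target is uniform on the first $2\ell$ tokens. At later prefixes, let $p(a\mid s)=(1+\delta\sigma_sa)/2$, with independent uniform signs $\sigma_s$. Assumption 2 holds with $C=2$. Take $\beta R=L$. The reward is $R$ if the last $\ell$ tokens all equal $1$, and $0$ otherwise.

For $u\in\{\pm1\}^{2\ell}$, put $Y_u=2^\ell p(1\cdots1\mid u)$. These variables are i.i.d., have mean $1$, and are at most $2^\ell$. Fix $\eta\in(0,\theta)$, and call $u$ *good* if $Y_u\ge2^{(\theta-\eta)\ell}$. By Markov's inequality, $u$ is good with probability at most $2^{-(\theta-\eta)\ell}$.

Under the law reweighted by $Y_u$, the variable $\log_2Y_u$ is a sum of $\ell$ i.i.d. terms with mean $\theta$. Hence $\mathbb E[Y_u\mathbf 1\{u\text{ good}\}]\to1$. The averages of $Y_u$ and of $Y_u\mathbf 1\{u\text{ good}\}$ over all $4^\ell$ prefixes have variance at most $2^{-\ell}$, so both tend to $1$ in probability. Since $2^\ell/N\to0$,

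$$
\pi_{\beta,B}(\text{the prefix is good})\ \ge\ \frac{\operatorname{avg}_uY_u\mathbf 1\{u\text{ good}\}}{\operatorname{avg}_uY_u+2^\ell/N}\ \longrightarrow\ 1
$$

in probability. A sampler with expected error at most $\epsilon$ must therefore output a response with a good prefix with probability at least $1-\epsilon-o(1)$.

When the sampler first touches $u$, the variable $Y_u$ is independent of everything it has seen. If it makes $M$ evaluations in expectation, it follows that

$$
(M+1)\,2^{-(\theta-\eta)\ell}\ge1-\epsilon-o(1).
$$

Since $T=O(L)$ and $\eta$ was arbitrary, the target cost $M/T$ is at least $N^{\theta-o(1)}$. ∎
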